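# Spurious equilibria and sharp local uniqueness for the finite element approximation of a stationary mean field game system

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how far the local convergence theorem of Berry, Ley and Silva can be extended. That theorem concerns the piecewise linear Galerkin approximation of a stationary mean field game with quadratic Hamiltonian and coupling in $W^{2,\infty}$. We show that every quasi-uniform family of meshes of the three-dimensional torus has a quasi-uniform refinement on which, for any nondecreasing coupling, every smooth positive probability density is a limit of discrete equilibrium densities, although the game has only one equilibrium. These discrete equilibria are uniformly bounded, their value functions are bounded in $H^1$, and their linearizations are uniformly invertible. In the other direction, on every quasi-uniform family in dimension $d\le3$, discrete solutions with nonnegative density accumulate only at true solutions. Finally, local uniqueness near a stable solution holds in a fixed ball of $W^{1,p}\times L^q$, for each quasi-uniform family, if and only if $d\le 2$, $p\ge3$ or $q=\infty$.

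## 1. Introduction

Mean field game (MFG) systems, which go back to Lasry-Lions [14] and Huang-Malhamé-Caines [12], describe the equilibria of games with a continuum of identical players. We consider the stationary system of Bensoussan-Frehse-Yam [2],
$$
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u=f(m)&\text{in }\mathbb T^d,\\
-\Delta m-\operatorname{div}(mDu)+\lambda m=\lambda m_0&\text{in }\mathbb T^d,
\end{cases}\tag{1.1}
$$
with $d\le3$ and $f\in W^{2,\infty}(\mathbb R)$. Let $V_h$ be the space of continuous piecewise affine functions on a quasi-uniform mesh of size $h$. A *discrete solution* is a pair $(u_h,m_h)\in V_h\times V_h$ such that, for all $\phi,\psi\in V_h$,
$$
\begin{cases}
\int Du_h\cdot D\phi+\left(\frac12|Du_h|^2+\lambda u_h\right)\phi=\int f(m_h)\phi,\\
\int Dm_h\cdot D\psi+m_hDu_h\cdot D\psi+\lambda m_h\psi=\lambda\int m_0\psi .
\end{cases}\tag{1.2}
$$

Berry-Ley-Silva [4] analysed this scheme near the *stable* solutions of Briani-Cardaliaguet [8], that is, those whose linearized system has only the trivial solution. Using the Brezzi-Rappaz-Raviart theorem [7], they proved that a fixed neighborhood of a stable solution in $W^{1,p}\times L^q$, with $3<p,q<6$ and $1/p+1/q=1/2$, contains exactly one discrete solution for small $h$. This solution converges, and it attracts Newton's method. The approach has since been developed in [5, 3], where it remains local. Osborne-Smears [15, 16] obtain global uniqueness and convergence for monotone couplings, but for Lipschitz Hamiltonians and stabilized schemes satisfying a discrete maximum principle. To our knowledge, it was not known whether bounded solutions to (1.2) must approach solutions to (1.1), even when $f=0$, nor whether the restriction on $p$ is needed.

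Our main result is that convergence can fail completely in dimension three. Starting from any quasi-uniform family, we cut each tetrahedron into eighteen pieces according to a fixed pattern, independent of $h$ and of the data. On the resulting meshes, every stable classical solution to
$$
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u\le f(m),\\
-\Delta m-\operatorname{div}(mDu)+\lambda m=\lambda m_0
\end{cases}\tag{1.3}
$$
is a limit of discrete solutions which are bounded in $(H^1\cap L^\infty)\times L^\infty$ and have uniformly invertible linearizations (Theorem 5.1). Conversely, limits of this kind always satisfy (1.3) (Proposition 2.10). When $f'\ge0$, it follows that *every positive probability density of class $C^{2,\alpha}$ is such a limit* (Corollary 5.2), whereas (1.1) has a unique solution.

We complement this example with results valid on all quasi-uniform families and without monotonicity. On fine meshes, a discrete solution has a nonnegative density exactly when its mesh Péclet number $h\|Du_h\|_{L^\infty}$ lies below a fixed threshold, and these solutions accumulate only at solutions to (1.1) (Theorem 2.5). When $d\le2$, all the others escape to infinity at least like $h^{-2}$ (Theorem 2.7), so that three is the lowest dimension for our example. When $d=3$ and $2\le p\le3$, the radius of local uniqueness in $W^{1,p}\times L^q$ around a stable solution is at least of order
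$$
h^{3/p-1}+h^{3/q},
$$
and this order is attained on the refined meshes (Theorem 5.3). In particular, the local uniqueness proved in [4] extends to $p=3$ and, for finite $q$, to no smaller exponent.

The mechanism is as follows. In dimension three, a multiple $t\beta$ of a hat function satisfies the Galerkin equation for $-\Delta u+\frac12|Du|^2=0$ at its own vertex exactly when $t+t^2/8=0$. If the support of $\beta$ is small compared with the surrounding elements, the root $t=-8$ can be corrected into a spike of energy comparable to $h$. About $h^{-1}$ such spikes then act as an arbitrary nonnegative potential in the Hamilton-Jacobi equation. The refinement pattern involves a small fixed parameter, and we do not know whether such spikes exist on the standard uniform tetrahedral mesh.

Several earlier ideas are related to this construction. Kellogg-Shubin-Stephens [13] linked discrete uniqueness to the cell Reynolds number for difference schemes. Budd-Humphries-Wathen [9] studied concentrating spurious finite element solutions of a critical semilinear equation, by computation and formal asymptotics. Equations with a quadratic gradient term have many unbounded $H^1$ solutions [1]; here, in contrast, the discrete solutions are bounded and their limits need not solve the equation. The size and spacing of our spikes are those of the holes producing the "strange term" of Cioranescu-Murat [10]. We use the functional setting of [4] and compactness arguments in the spirit of Schatz [18].

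Section 2 contains the results that hold on all quasi-uniform meshes. In Section 3 we introduce the refined meshes and construct one spike. Section 4 establishes an isomorphism property near sums of spikes, and its applications are given in Section 5. Two potential estimates are proved in the appendices.

**Notations.** Integrals and function spaces are taken over $\mathbb T^d$ unless a domain is indicated. We write $\|\cdot\|_p$ for the $L^p$ norm, $[\cdot]_\theta$ for the Hölder seminorm and $|x-y|$ for the distance on the torus. The parameter $h$ runs through a sequence tending to $0$. A family of conforming periodic triangulations is *quasi-uniform* if each simplex has diameter at most $h$ and contains a ball of radius $\gamma h$, with $\gamma>0$ fixed. The nodal interpolant is denoted by $I_h$. Positive constants $c,C$ never depend on $h$. A function $g$ and the divergence of a vector field $b$ act on $V_h$ through $\phi\mapsto\int g\phi$ and $\phi\mapsto-\int b\cdot D\phi$.

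## 2. The discrete mean field game system

Throughout the paper the meshes are quasi-uniform and we assume:

**(H)** $d\le3$, $\lambda>0$, $f\in W^{2,\infty}(\mathbb R)$, and $m_0\in C^{0,\alpha}$ is a probability density, with $\alpha\in(0,1)$.

### 2.1. Preliminary estimates

Set $\mathcal A(v,\phi)=\int Dv\cdot D\phi+\lambda v\phi$ and $S=(\lambda-\Delta)^{-1}$. For a linear form $\ell$ on $V_h$, define $S_h\ell\in V_h$ by $\mathcal A(S_h\ell,\phi)=\ell(\phi)$ for all $\phi\in V_h$. Let $R_h$ be the $\mathcal A$-orthogonal projection onto $V_h$, so that $S_h=R_hS$ on $H^{-1}$.

We use two classical results. The first is the interior estimate of Schatz-Wahlbin [19, Theorem 1.2]. Let $B_r\subset B_{2r}$ be concentric balls with $Ch\le r\le1/8$, and let $\tau\in\{0,\lambda\}$. Suppose that $w\in W^{1,\infty}(B_{2r})$, $w_h\in V_h$, and that $e=w-w_h$ satisfies $\int De\cdot D\phi+\tau e\phi=0$ for all $\phi\in V_h$ supported in $B_{2r}$. Then
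$$
\|De\|_{L^\infty(B_r)}\le C\left(\|Dw\|_{L^\infty(B_{2r})}+r^{-1}\|w\|_{L^\infty(B_{2r})}+r^{-1-d/2}\|e\|_{L^2(B_{2r})}\right).\tag{2.1}
$$
The second is the stability of the Ritz projection (see [17] and [6, Chapter 8]):
$$
\|R_hw\|_{W^{1,p}}\le C\|w\|_{W^{1,p}},\qquad 2\le p\le\infty.\tag{2.2}
$$
On the torus, it follows from (2.1) with $r$ fixed and interpolation with $p=2$; it is elementary when $d=1$. Applying (2.2) to $w-I_hw$ gives
$$
\|w-R_hw\|_{W^{1,\infty}}\le Ch^\theta[Dw]_\theta,\qquad0<\theta\le1.\tag{2.3}
$$

By (2.2), elliptic regularity and Sobolev's inequality, the following operators are bounded uniformly in $h$:
$$
\begin{gathered}
S_h:\ L^{4/3}\to W^{1,12/5},\quad L^{12/7}\to W^{1,4},\quad L^2\to W^{1,6},\quad L^4\to W^{1,\infty},\\
S_h\operatorname{div}:\ L^4\to W^{1,4}.
\end{gathered}\tag{2.4}
$$
By duality, the same is true of
$$
S_h:\ L^1\to L^2,\qquad S_h\operatorname{div}:\ L^{12/7}\to L^4,\quad L^{6/5}\to L^2.\tag{2.5}
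$$
Moreover, $S$ is compact from $L^2$ to $W^{1,4}$ and from $L^{4/3}$ to $H^1$, and $R_h\to I$ strongly on both target spaces. Hence
$$
\|S_h-S\|_{\mathcal L(L^2,W^{1,4})}+\|(S_h-S)\operatorname{div}\|_{\mathcal L(L^2,L^4)}\to0.\tag{2.6}
$$

Following [4], we set $X=W^{1,4}\times L^4$, endow $X_h=V_h\times V_h$ with the norm of $X$, and define
$$
F_h(v,\rho)=\Big(v+S_h\big(\tfrac12|Dv|^2-f(\rho)\big),\ \rho-S_h\big(\operatorname{div}(\rho Dv)+\lambda m_0\big)\Big).
$$
The zeros of $F_h$ are the discrete solutions. By (H), (2.4) and (2.5), the differential $dF_h:X\to\mathcal L(X)$ is Lipschitz continuous, uniformly in $h$. We define $F$ in the same way with $S$ in place of $S_h$. The operator $dF[u,m]-I$ is compact, and the kernel of $dF[u,m]$ consists of the solutions in $X$ to
$$
\begin{cases}
-\Delta v+Du\cdot Dv+\lambda v=f'(m)\rho,\\
-\Delta\rho-\operatorname{div}(\rho Du)+\lambda\rho=\operatorname{div}(mDv).
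\end{cases}\tag{2.7}
$$
A classical solution to (1.1) is *stable* when this kernel is trivial. By [4, Lemma 2.7], this agrees with the definition used there.

**Theorem 2.1** ([4, Theorem 5.4] with $p=q=4$). *Let $(u,m)$ be a stable solution to (1.1). There is a neighborhood of $(u,m)$ in $X$ which, for small $h$, contains exactly one discrete solution $(u_h^*,m_h^*)$. Moreover, $(u_h^*,m_h^*)\to(u,m)$ in $X$.*

We also recall from [4, Lemma 2.2] that, for $b\in L^\infty$ and $t\in\mathbb R$, the equation
$$
-\Delta\rho-\operatorname{div}(\rho b)+\lambda\rho=t\lambda m_0\tag{2.8}
$$
has a unique solution in $H^1$, which is continuous, and positive if $t>0$.

**Lemma 2.2.** *If $g_h$ is bounded in $L^1$ and tends to $0$ weakly in the sense of measures, then $S_hg_h\to0$ in $W^{1,4/3}$.*

*Proof.* We have $\int\varphi S_hg_h-b\cdot DS_hg_h=\int g_hS_h(\varphi+\operatorname{div}b)$. When $\varphi$ and $b$ range over the unit ball of $L^4$, the functions $S_h(\varphi+\operatorname{div}b)$ stay in a fixed compact subset of $C(\mathbb T^d)$, by (2.4). The right-hand side therefore tends to $0$ uniformly. ∎

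**Lemma 2.3.** *Let $M>0$. There are $h_0,C>0$ such that, for $h\le h_0$ and $\|b\|_\infty\le M$, the equation $\rho=S_h(\operatorname{div}(\rho b)+\lambda m_0)$ has a unique solution in $V_h$. It is positive and satisfies $\|\rho\|_{W^{1,4}}\le C$.*

*Proof.* Suppose that $\rho_h=S_h(\operatorname{div}(\rho_hb_h)+t_h\lambda m_0)$ along a sequence $h\to0$, with $\|b_h\|_\infty\le M$, $t_h\to t$ and $\rho_h$ bounded in $L^4$. By (2.4), $\rho_h$ is bounded in $W^{1,4}$. A subsequence thus converges uniformly to the solution to (2.8), where $b$ is a weak-$*$ limit of $b_h$.

This rules out $\|\rho_h\|_4=1$ with $t=0$. Hence $\|\rho_h\|_4\le C|t_h|$ for small $h$, which gives uniqueness, existence and the bound. For $t_h=1$ the limit is positive, which rules out $\min\rho_h\le0$. ∎

The next estimate replaces the maximum principle, which is not available for (1.2).

**Lemma 2.4.** *There are $\delta,C_0>0$ such that, if $g\in L^\infty$ and $v\in V_h$ satisfy $v=S_h(g-\frac12|Dv|^2)$ and $h\|Dv\|_\infty\le\delta$, then $\|Dv\|_\infty^2\le C_0\|g\|_\infty$.*

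*Proof.* We first note that, if $w\in W^{2,s}$ for all $s<\infty$ and $-\Delta w+\frac12|Dw|^2+\lambda w=\tilde g\in L^\infty$, then
$$
\|Dw\|_\infty^2\le C\|\tilde g\|_\infty.\tag{2.9}
$$
Indeed, $\lambda\|w\|_\infty\le\|\tilde g\|_\infty$ by the maximum principle. So $z=e^{-w/2}$, viewed as a function on $\mathbb R^d$, satisfies $|\Delta z|\le\|\tilde g\|_\infty z$. Harnack's inequality and the interior gradient estimate [11], on balls of radius $\|\tilde g\|_\infty^{-1/2}$, give $|Dz|\le C\|\tilde g\|_\infty^{1/2}z$.

Now let $M=\|Dv\|_\infty$. We may assume that $M^2>\|g\|_\infty$. Set $w=S(g-\frac12|Dv|^2)$, so that $v=R_hw$ and $\|\Delta w\|_\infty\le3M^2$. The interior $C^{1,1/2}$ estimate on balls of $\mathbb R^d$ of radius $1/M$ yields
$$
[Dw]_{1/2}\le CM^{1/2}(\|Dw\|_\infty+M).
$$
By (2.3), the quantity $e=\|Dw-Dv\|_\infty$ satisfies $e\le C(hM)^{1/2}(e+M)$. For small $\delta$ we get $e\le C\delta^{1/2}M\le M/2$. We then apply (2.9) with $\tilde g=g+\frac12(|Dw|^2-|Dv|^2)$ and find
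$$
M^2/4\le C\|g\|_\infty+C\delta^{1/2}M^2 .
$$
The last term is absorbed after decreasing $\delta$. ∎

### 2.2. Resolved and spurious solutions

**Theorem 2.5** (Gap property). *There are $h_0,C_1>0$ such that, for $h\le h_0$ and every discrete solution, the following are equivalent:*

1. *$h\|Du_h\|_\infty\le\delta$;*
2. *$\|u_h\|_{W^{1,\infty}}+\|m_h\|_{W^{1,4}}\le C_1$;*
3. *$m_h\ge0$.*

*Any sequence of such solutions with $h\to0$ has a subsequence converging in $W^{1,\infty}\times L^\infty$ to a classical solution to (1.1).*

*Proof.* Taking $\phi=1$ in (1.2), we have
$$
\Big|\lambda\int u_h+\tfrac12\|Du_h\|_2^2\Big|\le\|f\|_\infty.\tag{2.10}
$$
Together with Lemmas 2.4 and 2.3, this shows that (1) implies (2) and (3). Clearly (2) implies (1) for small $h$.

Assume (3). Let $g=f(m_h)$ and $M^2=C_0\|f\|_\infty+1$, and suppose that $hM\le\delta$. For $v\in V_h$, set
$$
\Phi(v)=S_h\big(g-\tfrac12|Dv|^2\big),\qquad\theta(v)=\frac{M}{\max\{M,\|D\Phi(v)\|_\infty\}}.
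$$
The map $v\mapsto\theta(v)\Phi(v)$ sends the convex set $\{\|Dv\|_\infty\le M\}$ into a bounded subset of itself. By Brouwer's theorem it has a fixed point $\hat u$. With $\theta=\theta(\hat u)$, we have $\theta\hat u=S_h(\theta^2g-\frac12|D(\theta\hat u)|^2)$. Lemma 2.4 gives $\|D\hat u\|_\infty<M$, and this forces $\theta=1$.

Let $\hat m>0$ be given by Lemma 2.3 with $b=D\hat u$. We now use the Lasry-Lions computation: we test the difference of the equations for $u_h$ and $\hat u$ with $m_h-\hat m$, and the difference of those for $m_h$ and $\hat m$ with $u_h-\hat u$. Subtracting, we obtain
$$
\int(m_h+\hat m)|Du_h-D\hat u|^2=0 .
$$
Thus $Du_h=D\hat u$, and (1) holds.

Finally, under (2), $w_h=S(f(m_h)-\frac12|Du_h|^2)$ is bounded in $C^{1,1/2}$, and $u_h-w_h\to0$ in $W^{1,\infty}$ by (2.3). A subsequence of $(u_h,m_h)$ therefore converges in $W^{1,\infty}\times L^\infty$ to a weak solution in $C^{1,1/2}\times W^{1,4}$. It is classical by Schauder estimates. ∎

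**Definition 2.6.** For $h\le h_0$, a discrete solution is *resolved* if it satisfies the conditions of Theorem 2.5, and *spurious* otherwise.

**Theorem 2.7** (Low dimensions). *If $d\le2$ and $h$ is small, every spurious solution satisfies $\|Du_h\|_2\ge ch^{-1}$ and $\int u_h\le-ch^{-2}$.*

*Proof.* Let $x_0$ belong to a simplex on which $h|Du_h|>\delta$, and let $R\ge3$. Define $\eta$ by truncating $1-\log(|x-x_0|/h)/\log R$ to $[0,1]$, and set $\phi=I_h(\eta^2)$. Let $\eta_T$ be the largest nodal value of $\eta$ on a simplex $T$. Then $\int_T\phi\ge|T|\eta_T^2/3$, and $|D\phi|\le C\eta_T\|D\eta\|_{L^\infty(T)}$ on $T$. Since $Du_h$ is constant on $T$,
$$
\Big|\int_TDu_h\cdot D\phi\Big|\le\frac14\int_T\phi|Du_h|^2+C|T|\,\|D\eta\|_{L^\infty(T)}^2 .
$$
For $d\le2$, the last terms add up to at most $Ch^{d-2}/\log R$. Testing (1.2) with $\phi$, we get
$$
c\delta^2h^{d-2}\le\frac14\int\phi|Du_h|^2\le\frac{Ch^{d-2}}{\log R}+C(Rh)^d(1+\|u_h\|_\infty).
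$$
Fixing $R$ large, we deduce that $\|u_h\|_\infty\ge ch^{-2}$ for small $h$. On the other hand, (2.10), the inverse inequality and Poincaré's inequality give
$$
\|u_h\|_\infty\le C\left(1+\|Du_h\|_2^2+h^{-1}\|Du_h\|_2\right).
$$
Hence $h\|Du_h\|_2\ge c$, and (2.10) gives the bound on the mean. ∎

**Example 2.8.** These rates are attained on uniform meshes. Let $d=1$, $f=0$, $m_0=1$ and $h=1/(3n)$, and let $\beta$ be the sum of the hat functions at the nodes $3jh$. Set
$$
t=12+2\lambda h^2,\qquad k=\frac t6-\frac{t+t^2/4}{\lambda h^2},\qquad u_h=k-t\beta,\qquad m_h=5-12\beta .
$$
The first equation in (1.2) reduces to $-2t+t^2/2+\lambda h^2(k-2t/3)=0$ and $t+t^2/4+\lambda h^2(k-t/6)=0$. The second reduces to $12-t+2\lambda h^2=0$. All three hold, and $\int u_h\sim-48/(\lambda h^2)$. As functions of $x_1$, the same pair solves (1.2) on the square mesh of $\mathbb T^2$ cut by parallel diagonals, because integrating a hat function of that mesh in $x_2$ gives $h$ times a one-dimensional hat function.

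### 2.3. Stable subsolutions

**Definition 2.9.** A *subsolution* is a pair $(u,m)\in C^2\times C^2$ satisfying (1.3). Its *defect* is
$$
\mu=f(m)+\Delta u-\tfrac12|Du|^2-\lambda u\ge0 .
$$
It is *stable* if (2.7) has no nonzero solution in $X$.

**Proposition 2.10.** *Let $(u_h,m_h)$ be discrete solutions with $u_h\rightharpoonup u$ in $H^1$ and $m_h\to m$ in $L^2$. Then (1.3) holds in the sense of distributions. If, in addition, $u_h$ is bounded in $W^{1,p}\cap L^\infty$ for some $p>2$, then (1.3) holds with equality.*

*Proof.* Let $\phi\ge0$ and $\psi$ be smooth. The inequality follows by testing (1.2) with $I_h\phi$ and using weak lower semicontinuity. For the second equation we test with $R_h\psi$. This function converges to $\psi$ in $W^{1,\infty}$ and satisfies $\mathcal A(m_h,R_h\psi)=\int m_h(\lambda\psi-\Delta\psi)$, so we can pass to the limit.

Under the additional bound, let $\hat u_h$ be the Clément interpolant of $u$, which is bounded in $L^\infty$ and converges to $u$ in $H^1$. Then $u_h-\hat u_h\to0$ in $L^s$ for every $s<\infty$, while $|Du_h|^2$ is bounded in $L^{p/2}$. Hence (1.2) gives $\mathcal A(u_h,u_h-\hat u_h)\to0$, and $u_h\to u$ strongly in $H^1$. ∎

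**Proposition 2.11.** *For every positive probability density $m\in C^{2,\alpha}$ there is $u$ such that $(u,m)$ is a subsolution. If $f'\ge0$, every subsolution is stable.*

*Proof.* The equation $\operatorname{div}(mDu)=-\Delta m+\lambda(m-m_0)$ has a solution $u\in C^{2,\alpha}$, since its right-hand side has zero mean. Subtracting a large constant from $u$ makes the defect nonnegative.

The second claim is proved as in [4, Theorem 2.9]. A solution $(v,\rho)\in X$ to (2.7) belongs to $H^1\times H^1$. Testing the two equations with $\rho$ and $v$ gives $\int m|Dv|^2+f'(m)\rho^2=0$. As $m>0$, we obtain $Dv=0$. Uniqueness for (2.8) yields $\rho=0$, and then $v=0$. ∎

## 3. Reformulation of the scheme on refined meshes

In Sections 3 and 4 we take $d=3$ and fix a quasi-uniform family $(\mathcal K_h)$. We call its tetrahedra *cells* and denote its finite element space by $W_h$.

### 3.1. The meshes

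Let $0<\varepsilon\le1/4$. For a cell $K$ with vertices $a_1,\dots,a_4$ and barycenter $x_K$, set $a_i'=x_K-\varepsilon(a_i-x_K)$. Consider the fifteen tetrahedra
$$
\operatorname{conv}(c_1,\dots,c_4),\qquad c_i\in\{a_i,a_i'\},\qquad(c_1,\dots,c_4)\ne(a_1,\dots,a_4).
$$
They triangulate $K$, because they form an affine image of a Schlegel diagram [20, Section 5.2] of the cross-polytope $\operatorname{conv}(\pm e_i)\subset\mathbb R^4$. Indeed, for $1/4<t<1/2$ the point $(t,t,t,t)$ lies beyond the facet $\operatorname{conv}(e_i)$ only. When this facet is identified with $K$, projection from that point sends $-e_i$ to $a_i'$, with $\varepsilon=(4t-1)/(4t+1)$.

We further split the inner tetrahedron $\omega_K=\operatorname{conv}(a_1',\dots,a_4')$ into four at $x_K$, and call the resulting mesh $\mathcal K_h^\varepsilon$. The faces of the cells are not subdivided, and the pattern is affine invariant. Thus $(\mathcal K_h^\varepsilon)$ is conforming and quasi-uniform for each fixed $\varepsilon$. We let $V_h$ be its finite element space.

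*Constants denoted by $C_*$ depend only on the family $(\mathcal K_h)$. Constants $c,C$ may also depend on $\varepsilon$ and on the data.*

For $1\le r\le\infty$, let $\langle g\rangle_r$ be the function equal to $|K|^{-1/r}\|g\|_{L^r(K)}$ on each cell $K$. By equivalence of norms,
$$
|Dv|\le C\langle Dv\rangle_2,\qquad\langle v\rangle_\infty\le C\langle v\rangle_1\qquad\text{for }v\in V_h.\tag{3.1}
$$

Let $\beta_K\in V_h$ be the hat function at $x_K$, which is supported in $\omega_K$, and set $\kappa_K=\int|D\beta_K|^2$. By scaling, and since a barycentric coordinate has mean $1/4$,
$$
C_*^{-1}\varepsilon h\le\kappa_K\le C_*\varepsilon h,\qquad\int\beta_K|D\beta_K|^2=\frac{\kappa_K}4.\tag{3.2}
$$
Let $Y_K$ be the space of functions in $V_h$ that vanish outside $K$ and are affine on $\omega_K$. The tetrahedron spanned by $a_i'$ and the $a_j$, $j\neq i$, has volume $(1-3\varepsilon)|K|/4\ge|K|/16$. Therefore
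$$
\|y\|_\infty\le C_*h\langle Dy\rangle_2\quad\text{on }K,\qquad\text{for }y\in Y_K.\tag{3.3}
$$
We have the decomposition
$$
V_h=W_h\oplus\bigoplus_KY_K\oplus\bigoplus_K\mathbb R\beta_K.\tag{3.4}
$$
It is orthogonal for the Dirichlet product on each cell, because $\int_KDy=0$ for $y\in Y_K$ and $\int_{\omega_K}D\beta_K=0$. We write $\pi v$ and $\Pi_Kv$ for the components of $v$ in $W_h$ and $\mathbb R\beta_K$. Thus $\pi v$ is the nodal interpolant of $v$ on $\mathcal K_h$.

Let $V_h^0=\{v\in V_h:\int\pi v=0\}$. On this space $|\int v|\le Ch\|Dv\|_1$, so the Sobolev-Poincaré inequalities hold. For a linear form $\ell$, define $\Gamma\ell\in V_h^0$ by
$$
\int D\Gamma\ell\cdot D\phi=\ell(\phi)\qquad\text{for all }\phi\in V_h^0.
$$
The operator $\Gamma$ is symmetric, and the components of $\Gamma\ell$ in (3.4) solve independent problems. We write $\Gamma=\Gamma'+\Gamma''$, where
$$
\Gamma''\ell=\sum_K\kappa_K^{-1}\ell(\beta_K)\beta_K .
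$$
Since $v-\Pi_Kv$ is affine on $\omega_K$ and $\int\beta_KD\beta_K=0$, (3.2) gives the identity on which the construction rests:
$$
\Gamma''(D\beta_K\cdot Dv)=\tfrac14\Pi_Kv\qquad\text{for }v\in V_h.\tag{3.5}
$$

Let $Jg(x)=\int|x-y|^{-2}g(y)\,dy$. By the inequalities of Young and Hardy-Littlewood-Sobolev, $J$ is bounded on every $L^r$, from $L^1$ to $L^{4/3}$, and from $L^{12/7}$ to $L^4$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *For small $h$, a function $g\in L^1$ and a vector field $b\in L^2$, we have almost everywhere*
$$
\begin{aligned}
\langle D\Gamma'g\rangle_2&\le C_*J\langle g\rangle_1,&\langle\Gamma'\operatorname{div}b\rangle_\infty&\le C_*J\langle b\rangle_2,\\
\langle D\Gamma''g\rangle_2&\le C_*\varepsilon^{-1/2}h\langle g\rangle_1,\qquad&\langle\Gamma''\operatorname{div}b\rangle_\infty&\le C_*\varepsilon^{-1/2}h\langle b\rangle_2 .
\end{aligned}
$$

The next lemma allows us to replace $S_h$ by $\Gamma$ up to a smoothing operator.

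**Lemma 3.2.** *There are functions $e_h$, bounded in $L^\infty$, such that*
$$
(S_h-\Gamma)g=S_h\Big(e_h\int g-\lambda\Gamma g\Big).\tag{3.6}
$$
*Moreover, $\|(S_h-\Gamma)g\|_{W^{1,6}}\le C\|g\|_1$ and $\|(S_h-\Gamma)\operatorname{div}b\|_\infty\le C\|b\|_{6/5}$.*

*Proof.* By (3.1) and the Hahn-Banach theorem, there is $e_h$ with $\|e_h\|_\infty\le C$ and $\int e_h\phi=\int\pi\phi$ on $V_h$. For every $\phi\in V_h$ we have $\int D\Gamma g\cdot D\phi=\int g\phi-\int g\int\pi\phi$, which gives (3.6). Lemma 3.1 yields $\|\Gamma g\|_2\le C\|D\Gamma g\|_{4/3}\le C\|g\|_1$. The first estimate now follows from (2.4), and the second from the first by duality. ∎

### 3.2. A single spike

Set $\sigma_K(x)=h(h+|x-x_K|)^{-2}$. Then $h\sigma_K\le1$ everywhere, $h\sigma_K\ge1/4$ on $K$, and
$$
\|\sigma_K\|_s\le C(s)h^{3/s-1}\ \ (s>3/2),\qquad J\sigma_K\le C_*,\qquad J(\sigma_K^2)\le C_*\sigma_K.\tag{3.7}
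$$
The second bound is obtained by splitting the integral at $|x-y|=h$, and the third by splitting it at $|x-y|=(h+|x-x_K|)/2$. By (3.2), we also have $\langle D\beta_K\rangle_2\le C_*\varepsilon^{1/2}\sigma_K$.

**Proposition 3.3** (Existence of spikes). *There is $\varepsilon_0>0$, depending only on $(\mathcal K_h)$, with the following property. For $\varepsilon\le\varepsilon_0$, small $h$ and every cell $K$, there is $U_K=-8\beta_K+z_K\in V_h^0$ such that*
$$
U_K+\Gamma\big(\tfrac12|DU_K|^2\big)=0,\qquad\langle Dz_K\rangle_2\le C_*\varepsilon\sigma_K .
$$
*Moreover, $|DU_K|\le C\sigma_K$ and $ch\le\int_K|DU_K|^2\le\int|DU_K|^2\le Ch$.*

*Proof.* By (3.5), we have $\Gamma''(32|D\beta_K|^2)=8\beta_K$ and $\Gamma''(-8D\beta_K\cdot Dz)=-2\Pi_Kz$. The equation for $z=z_K$ is therefore
$$
(I-2\Pi_K)z=-\Gamma'\big(\tfrac12|Dz-8D\beta_K|^2\big)-\Gamma''\big(\tfrac12|Dz|^2\big)=:\Psi(z).
$$
The operator $I-2\Pi_K$ is an involution of $V_h^0$. It preserves $\langle D\,\cdot\,\rangle_2$, by the orthogonality of (3.4). If $\langle Dz\rangle_2\le t\sigma_K$, then Lemma 3.1 and (3.7) give
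$$
\langle D\Psi(z)\rangle_2\le C_2(\varepsilon+\varepsilon^{-1/2}t^2)\sigma_K,
$$
where $C_2$ depends only on $(\mathcal K_h)$. Choose $t=2C_2\varepsilon$, and assume that $4C_2^2\varepsilon^{1/2}\le1$. Then $(I-2\Pi_K)\Psi$ maps the compact convex set $\{z\in V_h^0:\langle Dz\rangle_2\le t\sigma_K\}$ into itself, and Brouwer's theorem provides $z_K$.

The upper bounds follow from (3.1) and (3.7). For the lower bound, we use (3.2) and $\|DU_K\|_{L^2(K)}\ge8\kappa_K^{1/2}-C_*\varepsilon h^{1/2}$, and we decrease $\varepsilon_0$. ∎

## 4. Isomorphism property near a sum of spikes

### 4.1. Configurations of spikes

Set $E_K=\frac12\int|DU_K|^2$.

**Definition 4.1.** Let $\mu\ge0$ be continuous. A sequence of nonempty sets $\Sigma_h\subset\mathcal K_h$ is *admissible for $\mu$* if the points $x_K$, $K\in\Sigma_h$, are at mutual distance at least $s_0h^{1/3}$ for some fixed $s_0>0$, and $\sum_{K\in\Sigma_h}E_K\delta_{x_K}\rightharpoonup\mu\,dx$.

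**Lemma 4.2.** *Every continuous $\mu\ge0$ has an admissible sequence. For $\mu=0$, one may take a single cell.*

*Proof.* The second claim holds because $E_K\le Ch$. If $\mu\not\equiv0$, divide $\mathbb T^3$ into cubes $Q$ of side $1/\lfloor h^{-1/6}\rfloor$. In the cube concentric to $Q$ with half its side, take a grid of step $2s_0h^{1/3}$, and choose a cell containing each grid point. For small $h$, all these cells have the required separation. Those in $Q$ have total energy at least $c|Q|/s_0^3$, which exceeds $\int_Q\mu$ if $s_0$ is small. Since $E_K\le Ch$, we can retain a subfamily whose total energy differs from $\int_Q\mu$ by at most $Ch$. These errors add up to $O(h^{1/2})$, and the diameter of the cubes tends to $0$. ∎

We fix an admissible sequence. From now on, $C$ and the required smallness of $h$ may depend on it, but $C_*$ and $\varepsilon_0$ do not. Note that $\#\Sigma_h\le C/h$.

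For each cell $Q$, choose $K(Q)\in\Sigma_h$ whose barycenter is nearest to $x_Q$, and define
$$
\Xi=DU_{K(Q)}\ \text{ on }Q,\qquad\sigma=\max_{K\in\Sigma_h}\sigma_K .
$$
By Proposition 3.3,
$$
\Xi=-8\sum_{K\in\Sigma_h}D\beta_K+\zeta,\qquad\langle\zeta\rangle_2\le C_*\varepsilon\sigma,\qquad\langle\Xi\rangle_2\le C_*\varepsilon^{1/2}\sigma,\qquad|\Xi|\le C\sigma.\tag{4.1}
$$
By (3.7), $\|\sigma\|_s^s\le Ch^{2-s}$ for $s>3/2$. In particular,
$$
\|\sigma\|_2\le C,\qquad\|\sigma\|_{12/7}\to0.\tag{4.2}
$$

If $x\in Q$ and $K\in\Sigma_h\setminus\{K(Q)\}$, then $|x-x_K|\ge s_0h^{1/3}/3$. Hence $\sigma_K(x)\le Ch^{1/3}$, and also $\sigma_K(x)\le C\int_{B(x_K,s_0h^{1/3}/2)}|x-y|^{-2}dy$. These balls are disjoint, so on $Q$ we have
$$
\sum_{K\in\Sigma_h\setminus\{K(Q)\}}\sigma_K\le C,\qquad\sum_{K\in\Sigma_h\setminus\{K(Q)\}}\sigma_K^2\le Ch^{1/3}.\tag{4.3}
$$

The following estimate is proved in Appendix B. Its constant does not depend on $s_0$, and this is why a single value of $\varepsilon$ serves for all $\mu$.

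**Lemma 4.3.** *For small $h$ and $r\in\{4,\infty\}$, we have $\|J(\sigma g)\|_r\le C_*\|g\|_r$.*

The drift $\Xi$ is not a small perturbation. However, its main effect on the linearized equations is to reflect one coordinate at each spike, which preserves invertibility.

**Lemma 4.4.** *After decreasing $\varepsilon_0$, we have, for small $h$, all $v,\rho\in V_h$ and $r\in\{4,\infty\}$,*
$$
\|Dv\|_4\le C\big\|D\big(v+\Gamma(\Xi\cdot Dv)\big)\big\|_4,\qquad\|\rho\|_r\le C\|\rho-\Gamma\operatorname{div}(\rho\Xi)\|_r .
$$

*Proof.* Let $\Pi=\sum_{K\in\Sigma_h}\Pi_K$. By (3.5) and (4.1),
$$
\tilde v:=v+\Gamma(\Xi\cdot Dv)=(I-2\Pi)v+\Gamma'(\Xi\cdot Dv)+\Gamma''(\zeta\cdot Dv).
$$
Since $I-2\Pi$ preserves $\langle D\,\cdot\,\rangle_2$, Lemma 3.1, (4.1) and the bound $h\sigma\le1$ give
$$
\langle Dv\rangle_2\le\langle D\tilde v\rangle_2+C_*\varepsilon^{1/2}\big(J(\sigma\langle Dv\rangle_2)+\langle Dv\rangle_2\big).
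$$
We take $L^4$ norms and absorb the last term by Lemma 4.3. The first estimate then follows from (3.1).

Next, define
$$
P\rho=\sum_{K\in\Sigma_h}\frac4{\kappa_K}\Big(\int\rho|D\beta_K|^2\Big)\beta_K .
$$
Then
$$
\tilde\rho:=\rho-\Gamma\operatorname{div}(\rho\Xi)=(I-2P)\rho-\Gamma'\operatorname{div}(\rho\Xi)-\Gamma''\operatorname{div}(\rho\zeta).
$$
By (3.2), $P^2=P$, so $I-2P$ is an involution. Since $\langle P\rho\rangle_\infty\le4\langle\rho\rangle_\infty$, it follows that $\langle\rho\rangle_\infty\le9\langle(I-2P)\rho\rangle_\infty$. Using Lemma 3.1 again,
$$
\langle\rho\rangle_\infty\le9\langle\tilde\rho\rangle_\infty+C_*\varepsilon^{1/2}\big(J(\sigma\langle\rho\rangle_\infty)+\langle\rho\rangle_\infty\big).
$$
We take $L^r$ norms and conclude in the same way. ∎

### 4.2. The approximate solution and its linearization

We now fix $\varepsilon\le\varepsilon_0$, a subsolution $(u,m)$ with defect $\mu$, and a sequence $\Sigma_h$ admissible for $\mu$. Set
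$$
\nu_h=\frac12\sum_{K\in\Sigma_h}|DU_K|^2,\qquad\bar u_h=R_hu-S_h(\nu_h-\mu),\qquad\bar m_h=R_hm,\qquad\Theta=D\bar u_h-\Xi .
$$

**Lemma 4.5** (Consistency). *The functions $\bar u_h$ are bounded in $H^1\cap L^\infty$ and converge to $u$ in $W^{1,4/3}$. The fields $\Theta$ are bounded in $L^\infty$ and converge to $Du$ in $L^4$. Moreover,*
$$
\eta_h:=\|F_h(\bar u_h,\bar m_h)\|_X\to0 .
$$
*If $\mu=0$ and $\Sigma_h=\{K\}$, then $\|\bar u_h-U_K-u\|_{W^{1,6}}\le Ch$ and $\eta_h\le Ch^{3/4}$.*

*Proof.* For each $r>0$, we have $\sum_{K\in\Sigma_h}\int_{|x-x_K|>r}|DU_K|^2\le Ch/r$. Admissibility then shows that $\nu_h\rightharpoonup\mu$. By Lemma 2.2 and (2.3), $\bar u_h\to u$ in $W^{1,4/3}$.

Let $U=\sum_{K\in\Sigma_h}U_K=-\Gamma\nu_h$. By (4.3), $|DU-\Xi|\le C$, so that $|DU|\le C(1+\sigma)$. Thus $U$ is bounded in $H^1$ by (4.2). It is bounded in $L^\infty$ by Lemma 4.3 and the inequality $|U-\int U|\le CJ|DU|$ (see [11, Lemma 7.16]). By (3.6),
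$$
\bar u_h-U=R_hu+S_h\mu-(S_h-\Gamma)\nu_h=R_hu+S_h\Big(\mu-e_h\int\nu_h-\lambda U\Big),\tag{4.4}
$$
and this is bounded in $W^{1,\infty}$ by (2.2) and (2.4). The bounds on $\bar u_h$ and $\Theta$ follow. By (4.2), $\Theta\to Du$ in $L^{4/3}$, hence also in $L^4$.

The equations satisfied by $u$ and $m$ give
$$
\bar u_h=S_h\big(f(m)-\tfrac12|Du|^2-\nu_h\big),\qquad\bar m_h=S_h\big(\operatorname{div}(mDu)+\lambda m_0\big).
$$
Therefore $F_h(\bar u_h,\bar m_h)=(S_hg_h,-S_h\operatorname{div}b_h)$, where
$$
\begin{aligned}
g_h&=\Xi\cdot\Theta+\tfrac12(|\Theta|^2-|Du|^2)+\big(\tfrac12|\Xi|^2-\nu_h\big)+f(m)-f(\bar m_h),\\
b_h&=\bar m_h\Xi+\bar m_h\Theta-mDu .
\end{aligned}
$$
We estimate $g_h$ and $b_h$ in $L^{12/7}$. Since $\|\bar m_h-m\|_\infty\le Ch$, (2.4) and (2.5) yield
$$
\eta_h\le C\Big(\|\sigma\|_{12/7}+\|\Theta-Du\|_4+\big\|\nu_h-\tfrac12|\Xi|^2\big\|_\infty+h\Big).
$$
This tends to $0$ by (4.2) and (4.3).

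For a single spike and $\mu=0$, we have $\Xi=DU_K$, $\nu_h=\frac12|\Xi|^2$, $\|\nu_h\|_1\le Ch$ and $\|\sigma\|_{12/7}\le Ch^{3/4}$. The last assertions then follow from (4.4), (2.3) and Lemma 3.2. ∎

**Theorem 4.6** (Isomorphism property). *If the subsolution $(u,m)$ is stable, then for small $h$ the operator $L_h=dF_h[\bar u_h,\bar m_h]$ is an isomorphism of $X_h$, and $\|L_h^{-1}\|_{\mathcal L(X_h)}\le C$.*

*Proof.* We write
$$
L_h(v,\rho)=\big(v+S_h(\Xi\cdot Dv),\ \rho-S_h\operatorname{div}(\rho\Xi)\big)+N_h(v,\rho),
$$
where
$$
N_h(v,\rho)=\big(S_h(\Theta\cdot Dv-f'(\bar m_h)\rho),\ -S_h\operatorname{div}(\rho\Theta+\bar m_hDv)\big).
$$
By Lemma 4.5 and (2.6), $N_h$ converges in $\mathcal L(X)$ to the compact operator $N=dF[u,m]-I$.

Suppose that the conclusion fails. As $X_h$ is finite dimensional, there are then, along a subsequence, unit vectors $(v_h,\rho_h)\in X_h$ such that $L_h(v_h,\rho_h)\to0$ and $(v_h,\rho_h)\rightharpoonup(v,\rho)$ in $X$. By (4.2) and Hölder's inequality,
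$$
\|\Xi\cdot Dv_h\|_{6/5}+\|\rho_h\Xi\|_{6/5}\to0.\tag{4.5}
$$
By (2.5), the terms of $L_h(v_h,\rho_h)$ containing $\Xi$ tend to $0$ in $L^2$. Passing to the limit gives $(I+N)(v,\rho)=0$, so $(v,\rho)=0$ by stability.

It follows by compactness that $N_h(v_h,\rho_h)\to0$ in $X$ and $v_h\to0$ in $L^4$. Using (4.5) and Lemma 3.2 to replace $S_h$ by $\Gamma$, we obtain
$$
\big(v_h+\Gamma(\Xi\cdot Dv_h),\ \rho_h-\Gamma\operatorname{div}(\rho_h\Xi)\big)\to0\quad\text{in }X.
$$
Lemma 4.4 now gives $(v_h,\rho_h)\to0$ in $X$, a contradiction. ∎

## 5. Applications

### 5.1. Convergence to a prescribed density

**Theorem 5.1** (Stable subsolutions are limits of discrete solutions). *Let $(\mathcal K_h)$ be a quasi-uniform family on $\mathbb T^3$. There is $\varepsilon_0>0$, depending only on this family, such that the following holds for every $0<\varepsilon\le\varepsilon_0$ and all data satisfying (H). For every stable subsolution $(u,m)$ and all small $h$, there is a spurious solution $(u_h,m_h)$ to (1.2) on $\mathcal K_h^\varepsilon$ such that*

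1. *$\|u_h\|_{H^1}+\|u_h\|_\infty+\|m_h\|_\infty\le C$;*
2. *$(u_h,m_h)\to(u,m)$ in $W^{1,p}\times L^q$ for all $p<2$ and $q<\infty$;*
3. *$dF_h[u_h,m_h]$ is an isomorphism of $X_h$, with inverse bounded uniformly in $h$.*

*Proof.* Choose $\Sigma_h$ by Lemma 4.2. We know that $dF_h$ is uniformly Lipschitz, that $\|L_h^{-1}\|\le C$ and that $\eta_h\to0$. Hence, for small $h$, the map $x\mapsto x-L_h^{-1}F_h(x)$ is a contraction of the closed ball of $X_h$ with center $(\bar u_h,\bar m_h)$ and radius $2\|L_h^{-1}\|\eta_h$. Its fixed point is a discrete solution, and
$$
\|u_h-\bar u_h\|_{W^{1,4}}+\|m_h-\bar m_h\|_4\le C\eta_h.\tag{5.1}
$$
Assertion (3) follows from Theorem 4.6 by perturbation. The assertions on $u_h$ follow from (5.1), Lemma 4.5 and interpolation. We also have $m_h\to m$ in $L^4$.

To bound $m_h$, we rewrite its equation as
$$
m_h-\Gamma\operatorname{div}(m_h\Xi)=(S_h-\Gamma)\operatorname{div}(m_h\Xi)+S_h\operatorname{div}\big(m_h\Theta+m_hD(u_h-\bar u_h)\big)+\lambda S_hm_0 .
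$$
Lemma 4.4 with $r=\infty$, Lemma 3.2, (2.4) and (5.1) give
$$
\|m_h\|_\infty\le C\big(1+\|m_h\|_4+\eta_h\|m_h\|_\infty\big).
$$
Thus $m_h$ is bounded in $L^\infty$, and it converges in every $L^q$ with $q<\infty$.

Finally, on a cell $K\in\Sigma_h$ we have $\langle\Xi\rangle_2\ge c/h$ by Proposition 3.3, while $\langle Du_h-\Xi\rangle_2\le C+C\eta_hh^{-3/4}$. So $\|Du_h\|_\infty\to\infty$, and the solution is spurious. ∎

**Corollary 5.2** (Monotone couplings). *In the setting of Theorem 5.1, assume that $f'\ge0$. A pair $(u,m)\in C^2\times C^2$ is a limit of discrete solutions satisfying (1)–(3) if and only if it is a subsolution. In particular, every positive probability density in $C^{2,\alpha}$ is the limit of the densities of such discrete solutions.*

*Proof.* Combine Theorem 5.1 with Propositions 2.10 and 2.11. ∎

When the defect is not zero, Proposition 2.10 shows that $H^1$ cannot be replaced in (1) by $W^{1,p}$ for any $p>2$. By Theorem 2.5, the densities $m_h$ take negative values, so (2) cannot hold with $q=\infty$. Their negative parts nevertheless tend to $0$ in every other $L^q$.

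### 5.2. The radius of local uniqueness

Let $(u,m)$ be a stable solution to (1.1), and let $(u_h^*,m_h^*)$ be given by Theorem 2.1. For $1\le p,q\le\infty$, define
$$
r_{p,q}(h)=\inf\big\{\|u_h-u\|_{W^{1,p}}+\|m_h-m\|_q:\ F_h(u_h,m_h)=0,\ (u_h,m_h)\ne(u_h^*,m_h^*)\big\}.
$$

**Theorem 5.3** (Sharp local uniqueness). *Assume (H) and let $(u,m)$ be a stable solution. On every quasi-uniform family, $(u_h^*,m_h^*)\to(u,m)$ in $W^{1,\infty}\times L^\infty$. Moreover, for small $h$:*

1. *if $d\le2$, then $r_{p,q}(h)\ge c$;*
2. *if $d=3$, then $r_{p,q}(h)\ge c\min\{1,\,h^{3/p-1}+h^{3/q}\}$;*
3. *if $d=3$, $2\le p\le3$ and the meshes are those of Theorem 5.1, then $r_{p,q}(h)\le C(h^{3/p-1}+h^{3/q})$.*

*Consequently, $\liminf_{h\to0}r_{p,q}(h)>0$ for every quasi-uniform family if and only if $d\le2$, $p\ge3$ or $q=\infty$.*

*Proof.* The inverse inequality gives $h\|Du_h^*\|_\infty\le Ch^{1-d/4}$. Hence $(u_h^*,m_h^*)$ is resolved, and the first claim follows from Theorem 2.5.

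Next, there is $c>0$ such that, for small $h$, every other resolved solution satisfies $\|u_h-u\|_1\ge c$. Otherwise, by Theorem 2.5, a sequence of them would converge in $X$ to a solution $(u,\tilde m)$. Uniqueness for (2.8) would give $\tilde m=m$, contradicting Theorem 2.1.

For the lower bounds it remains to consider spurious solutions. If $d\le2$, Theorem 2.7 proves (1). Let $d=3$. There is a simplex $T$ on which $|Du_h|>\delta/h$, so that
$$
\|Du_h-Du\|_{L^p(T)}\ge ch^{3/p-1}.
$$
There is also a simplex $T'$ with a vertex $x$ such that $m_h(x)<0$. The affine function $m_h-m(x)$ has norm at least $ch^{3/q}\min m$ in $L^q(T')$, while $m-m(x)$ has norm at most $Ch^{1+3/q}$. This proves (2).

For (3), we apply the proof of Theorem 5.1 with $\mu=0$ and $\Sigma_h=\{K\}$. By (5.1), Lemma 4.5 and (3.7),
$$
\|u_h-u\|_{W^{1,p}}\le\|U_K\|_{W^{1,p}}+Ch^{3/4}\le Ch^{3/p-1}.
$$
We also have $\|m_h-m\|_4\le Ch^{3/4}$ and $\|m_h-m\|_\infty\le C$. Thus $\|m_h-m\|_q\le Ch^{3/q}$ for $q\ge4$, and $\|m_h-m\|_q\le Ch^{3/4}\le Ch^{3/p-1}$ for $q\le4$.

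The final equivalence follows from (1)–(3), since $r_{p,q}\le Cr_{2,q}$ for $p<2$. ∎

### 5.3. Newton's method

Mesh-independent quadratic convergence of Newton's method does not distinguish the solutions of Theorem 5.1 from the approximations of a true equilibrium.

**Corollary 5.4.** *Let $x_h=(u_h,m_h)$ be given by Theorem 5.1. There are $r,C>0$, independent of $h$, such that Newton's iterates for (1.2), started from any $x^0\in X_h$ with $\|x^0-x_h\|_X\le r$, are well defined, converge to $x_h$ and satisfy*
$$
\|x^{k+1}-x_h\|_X\le C\|x^k-x_h\|_X^2 .
$$

*Proof.* Let $\Lambda$ be a common Lipschitz constant of the maps $dF_h$, let $M$ bound $\|dF_h[x_h]^{-1}\|$, and set $r=1/(2M\Lambda)$. On the ball of radius $r$ around $x_h$, we have $\|dF_h[x]^{-1}\|\le2M$. Taylor's formula gives the estimate with $C=M\Lambda$, and convergence follows since $Cr=1/2$. ∎

## Appendix A. Proof of Lemma 3.1

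The bounds on $\Gamma''$ follow from its definition and $(|K|/\kappa_K)^{1/2}\le C_*\varepsilon^{-1/2}h$.

Let $y$ be the component of $\Gamma g$ in $Y_K$. Testing its equation with $y$ and using (3.3), we get $\langle Dy\rangle_2\le C_*h\langle g\rangle_1$ on $K$. Similarly, the component $y$ of $\Gamma\operatorname{div}b$ satisfies $\langle Dy\rangle_2\le\langle b\rangle_2$, and hence $\|y\|_\infty\le C_*h\langle b\rangle_2$ on $K$. These contributions obey the required bounds, because $h\varphi\le C_*J\varphi$ whenever $\varphi\ge0$ is constant on each cell.

It remains to treat $\Gamma^0=\pi\Gamma$, which involves only the mesh $\mathcal K_h$. We claim that, if $g$ is supported in a cell $Q$ and $\|g\|_1\le1$, then $w=\Gamma^0g$ satisfies
$$
|Dw(x)|\le C_*(h+|x-x_Q|)^{-2}.\tag{A.1}
$$
Summing over the cells, (A.1) gives $\langle D\Gamma^0g\rangle_2\le C_*J\langle g\rangle_1$ for every $g\in L^1$. By the symmetry of $\Gamma^0$, it also gives, for $x\in Q$,
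$$
\|\Gamma^0\operatorname{div}b\|_{L^\infty(Q)}\le C_*\int\frac{|b(y)|}{(h+|y-x_Q|)^2}\,dy\le C_*J\langle b\rangle_2(x).
$$
The lemma therefore follows from (A.1).

To prove the claim, let $B$ be any ball of radius $r\le1/4$, let $b\in L^4$ be supported in $B$, and set $z=\Gamma^0\operatorname{div}b$. The energy estimate gives
$$
\|z\|_6\le C_*\|b\|_2\le C_*r^{3/4}\|b\|_4 .
$$
Moreover, $z$ is the Galerkin solution in $W_h$ for the operator $1-\Delta$ with right-hand side $\operatorname{div}b+z$. So (2.4), applied to $W_h$ with $\lambda=1$, gives $\|Dz\|_4\le C_*\|b\|_4$. By Morrey's inequality on balls of radius $r$,
$$
\|z\|_\infty\le C_*\big(r^{1/4}\|Dz\|_4+r^{-1/2}\|z\|_6\big)\le C_*r^{1/4}\|b\|_4 .
$$
Since $\int b\cdot Dw=-\int gz$, we deduce that
$$
|B|^{-3/4}\|Dw\|_{L^{4/3}(B)}\le C_*r^{-2}.\tag{A.2}
$$

With $r=h$, this shows that $|Dw|\le C_*h^{-2}$ everywhere, which proves (A.1) when $|x-x_Q|\le C_*h$. Otherwise, let $r=|x-x_Q|/8$ and $B=B(x,2r)$, a ball disjoint from $Q$. For $\phi\in W_h$ supported in $B$,
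$$
\int Dw\cdot D\phi=-\int g\int\phi=\int D\varphi\cdot D\phi,\qquad\text{where }\varphi(y)=\frac{|y-x|^2}6\int g .
$$
Let $w_B$ be the mean of $w$ on $B$. We apply (2.1) to $\varphi$ and $w-w_B$, then the Sobolev-Poincaré inequality and (A.2), and obtain
$$
|Dw(x)|\le C_*\big(r+r^{-5/2}\|w-w_B\|_{L^2(B)}\big)\le C_*\big(r+|B|^{-3/4}\|Dw\|_{L^{4/3}(B)}\big)\le C_*r^{-2}.
$$
This proves (A.1). ∎

## Appendix B. Proof of Lemma 4.3

We may assume that $g\ge0$. For $K\in\Sigma_h$, let $B_K=B(x_K,h^{1/2})$. When $h$ is small, the doubled balls $2B_K$ are disjoint. Since $\sigma_K\le1$ outside $B_K$, we have $\sigma\le1+\sum_K\sigma_K\mathbf 1_{B_K}$. If $x\notin2B_K$, the distance $|x-y|$ varies by a factor of at most $3$ as $y$ ranges over $B_K$. Hence
$$
J(\sigma g)\le Jg+\sum_K\mathbf 1_{2B_K}J(\sigma_Kg\mathbf 1_{B_K})+9J\Big(\sum_K\gamma_K\mathbf 1_{B_K}\Big),\qquad\gamma_K=\frac1{|B_K|}\int_{B_K}\sigma_Kg .
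$$

A direct computation gives $\int_{B_K}\sigma_K^{4/3}\le C_*|B_K|$. By Hölder's inequality, $\gamma_K\le C_*|B_K|^{-1/4}\|g\|_{L^4(B_K)}$. The first and third terms are therefore bounded in $L^r$ by $C_*\|g\|_r$, for $r\in\{4,\infty\}$.

The terms of the middle sum have disjoint supports. By (3.7), each of them is bounded by $C_*\|g\|_\infty$, and
$$
\|J(\sigma_Kg\mathbf 1_{B_K})\|_4\le C_*\|\sigma_Kg\|_{L^{12/7}(B_K)}\le C_*\|\sigma_K\|_3\|g\|_{L^4(B_K)}\le C_*\|g\|_{L^4(B_K)}.
$$
Summing the fourth powers completes the proof. ∎
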